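\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\fa}{\mathfrak{a}}
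\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\begin{document}

\title{A short proof that deep neural networks\\
overcome the curse of dimensionality for\\
space-time solutions of semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ackermann, Jentzen, Kuckuck, and Padgett proved that deep neural networks
approximate solutions of semilinear heat equations with Lipschitz
nonlinearities in $L^p$ on space-time regions, with a number of parameters
that is polynomial in the dimension and in the reciprocal of the accuracy.
Their argument builds on the error analysis and the network representation of
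full-history multilevel Picard approximations. We give a short proof that
needs neither. It repeats a single step: add one sampled correction to the
current approximation and average a fixed number of independent copies. In a
weighted norm this step divides the error by a constant, and it multiplies the
width of the network by a constant. We obtain the theorem in its general form,
for abstract activation functions and general measures, with smaller exponents
in both the dimension and the accuracy. The results for the rectified linear
unit (ReLU), the leaky ReLU, and the softplus activation follow.
\end{abstract}

\tableofcontents

\section{Introduction}

Grid-based methods for a partial differential equation (PDE) in $d$ space
variables typically have a cost that is exponential in $d$. This is known as
the curse of dimensionality (COD). Methods based on deep artificial neural
networks (ANNs) perform well in simulations even when $d$ is large (see, e.g.,
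Han et al.~\cite{HJE}). A first step towards explaining this is to show that
ANNs can represent PDE solutions up to an error $\eps$ with a number of
parameters that is polynomial in $d$ and $1/\eps$.

For linear Kolmogorov PDEs we refer to Grohs et al.~\cite{GHJW} for such a
result at a fixed time and to Hornung et al.~\cite{HJS} for one on space-time
regions. Hutzenthaler et al.~\cite{HJKN} treated semilinear heat equations at
a fixed time. Their result has been extended to other coefficients, norms, and
activation functions \cite{CHW,AJKKP,NN} and to residual networks \cite{MS}.
The space-time theorem for semilinear heat equations is due to Ackermann,
Jentzen, Kuckuck, and Padgett~\cite{AJKP}. All of these nonlinear results rest
on an error analysis of full-history recursive multilevel Picard (MLP)
approximations \cite{EHJK,HJKNW}.

In this article we give a simpler proof of the main theorem of \cite{AJKP}.
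The general statement is Theorem~\ref{thm:main} below. Here we present the
special case \cite[Theorem~1.1]{AJKP}, for which we need some notation. An
\emph{ANN} of \emph{length} $n\in\N$ with layer dimensions
$l_0,\dots,l_n\in\N$ is a tuple $\Phi=(A_1,\dots,A_n)$ of affine maps
$A_j\colon\R^{l_{j-1}}\to\R^{l_j}$. The layers $1,\dots,n-1$ are called
\emph{hidden}. Given an activation function $a\in C(\R,\R)$, applied
componentwise, the realization and the number of parameters of $\Phi$ are
\begin{equation}
\cR(\Phi)=A_n\circ a\circ A_{n-1}\circ\dots\circ a\circ A_1
\qquad\text{and}\qquad
\cP(\Phi)=\textstyle\sum_{j=1}^n l_j(l_{j-1}+1).
\end{equation}
We write $\bN_d$ for the set of ANNs with $l_0=d$, $l_n=1$, and $n\ge2$. We
call $a$ \emph{standard} if it is the softplus function $a(x)=\ln(1+e^x)$ or
if $a(x)=\max\{x,\gamma x\}$ for some $\gamma\in\R\setminus\{-1,1\}$. The
second family contains the ReLU ($\gamma=0$) and the leaky ReLUs
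($0<\gamma<1$).

\begin{theorem}\label{thm:intro}
Let $T,\kappa,\fp\in(0,\infty)$, let $a$ be a standard activation function,
let $f\colon\R\to\R$ be Lipschitz, and let
$u_d\in C^{1,2}([0,T]\times\R^d,\R)$, $d\in\N$, be solutions of
\begin{equation}
\partial_t u_d=\Delta_x u_d+f(u_d).
\end{equation}
Suppose that for each $d\in\N$ and $\eps\in(0,1]$ some $\mathbf G\in\bN_d$
with $\cP(\mathbf G)\le\kappa d^\kappa\eps^{-\kappa}$ satisfies, on
$[0,T]\times\R^d$,
\begin{equation}\label{eq:intro-hyp}
\textstyle
\eps\bigl(|u_d(t,x)|+\sum_{k=1}^d|\partial_{x_k}u_d(0,x)|\bigr)
+|u_d(0,x)-\cR(\mathbf G)(x)|
\le\eps\kappa d^\kappa\bigl(1+\sum_{k=1}^d|x_k|^\kappa\bigr).
\end{equation}
Then there is $c\in\R$ such that for each $d\in\N$ and $\eps\in(0,1]$ some
$\bU\in\bN_{d+1}$ satisfies
\begin{equation}
\textstyle
\bigl[\int_{[0,T]\times[0,1]^d}|u_d(y)-\cR(\bU)(y)|^{\fp}\dd y\bigr]^{1/\fp}
\le\eps
\qquad\text{and}\qquad
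\cP(\bU)\le cd^c\eps^{-c}.
\end{equation}
\end{theorem}

Condition \eqref{eq:intro-hyp} says that the solutions and their initial
gradients grow polynomially and that the initial values can be approximated
without the COD. The conclusion carries this approximability over to the whole
solution. Theorem~\ref{thm:main} allows abstract activation functions,
viscosity solutions, and measures with finitely many moments, and it gives
explicit exponents. These are smaller than the exponents in
\cite[Theorem~5.3]{AJKP}; see Remark~\ref{rem:compare}.

We now describe the proof. Let $F$ be a network approximation of $f$, let
$\cS$ replace the Duhamel integral by one random sample, and let $\cA$ average
$M$ independent copies of a random field. We iterate
\begin{equation}\label{eq:intro-rec}
U_{n+1}=\cA\bigl(U_n+\cS(F(U_n)-F(U_{n-1}))\bigr).
\end{equation}
The corrections telescope in expectation, so the mean of $U_{n+1}$ is the mean
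of a Picard step applied to $U_n$. In a norm with an exponential weight in
time, both $\cS$ and the fluctuation of $\cA$ have size $O(M^{-1/2})$. Each
step therefore multiplies the distance to the exact solution by $O(M^{-1/2})$,
up to the error in the data, and it multiplies the width of the network by
$3M$. For one fixed large $M$, this is already a polynomial relation between
width and accuracy.

This argument, Proposition~\ref{prop:core}, replaces four ingredients of the
proof in \cite{AJKP}:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the $L^p$-error analysis of MLP approximations
\cite[Corollary~3.15]{HJKP};
\item their representation by ANNs \cite[Proposition~3.9]{AJKKP};
\item the auxiliary equation with network data and its perturbation theory
(\cite[Lemma~2.3]{HJKN} and \cite[Corollary~2.3]{AJKP});
\item the complexity estimate for growing sample sizes
\cite[Lemma~5.1]{AJKP}.
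\end{enumerate}
We quote only two results, and neither concerns networks or MLP
approximations. One is the Marcinkiewicz--Zygmund inequality. The other is the
Feynman--Kac theorem that supplies the viscosity solution, as it does in
\cite{AJKP}.

Several ideas in the proof come from earlier work. When it is unrolled,
\eqref{eq:intro-rec} is a variant of the MLP scheme of E et al.~\cite{EHJK}
and Hutzenthaler et al.~\cite{HJKNW}, which in turn builds on multilevel Monte
Carlo \cite{Heinrich,Giles}; see Giles et al.~\cite{GJW} for an abstract
treatment. Turning one sample of such a scheme into a network is the idea of
\cite{HJKN}. Beck et al.~\cite{BJKK} use a full-history scheme with fixed $M$
for contractive Bellman equations. Updating an estimator by a sampled
difference is familiar from stochastic optimization \cite{SARAH}, and the
exponential weight is due to Bielecki~\cite{Bielecki}. A different recursion,
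based on random levels, was recently introduced by Beretti et al.~\cite{BDFJK}
for gradient-dependent equations. We join time slices by hat functions as in
\cite{GHJZ,AJKP}, and we obtain products from squares as in
Yarotsky~\cite{Yarotsky}. Our contribution is to put the multilevel scheme in
the form \eqref{eq:intro-rec}, which we have not seen elsewhere, and to
observe that its whole analysis, data errors included, is then one scalar
contraction inequality. We make no attempt to keep the multiplicative
constants small.

The article is organized as follows. Section~\ref{sec:pde} contains growth and
time regularity bounds for the PDE, and Section~\ref{sec:ann} contains the
rules for combining ANNs. In Section~\ref{sec:core} we analyze
\eqref{eq:intro-rec}. In Section~\ref{sec:main} we prove
Theorem~\ref{thm:main} and deduce Theorem~\ref{thm:intro}.

\section{Properties of solutions of semilinear heat equations}\label{sec:pde}

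We need two standard facts about the solution: it has polynomial growth, and
it is $\frac12$-H\"older continuous in time (Lemma~\ref{lem:reg}). Both follow
from the Gronwall inequality in Lemma~\ref{lem:gronwall}.

Throughout the article $|\cdot|$ is the Euclidean norm and $\|\cdot\|_m$ is
the $L^m$-norm of a random variable. The letter $C$ denotes constants in
$[1,\infty)$ that may change from line to line. They depend only on the fixed
numerical parameters $T,L,\kappa,p,\dots$, and never on the dimension $d$ or
on an accuracy.

\begin{setting}\label{set}
Let $T,L,\kappa\in(0,\infty)$, $p\in[1,\infty)$, and $d\in\N$. Let $Z$ be a
standard normal vector in $\R^d$, and write
\[
P_t\phi(x)=\E[\phi(x+\sqrt t Z)]\qquad\text{and}\qquad\varrho(x)=d(d+|x|).
\]
Let $f\colon\R\to\R$ be $L$-Lipschitz with $|f(0)|\le\kappa$, and let
$g\in C^1(\R^d,\R)$ satisfy $|g|+|\nabla g|\le\kappa\varrho^p$. Let
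$u\in C([0,T]\times\R^d,\R)$ grow at most polynomially and satisfy, with
$u(t)=u(t,\cdot)$,
\begin{equation}\label{eq:mild}
u(t)=P_tg+\int_0^tP_{t-s}f(u(s))\dd s,\qquad t\in[0,T].
\end{equation}
\end{setting}

The weight satisfies $d(1+|x|)\le\varrho(x)\le d^2(1+|x|)$ and
$\varrho(x+y)\le\varrho(x)\,\frac1d\sum_{i=1}^d(1+|y_i|)$. By Jensen's
inequality, for all $k\in[1,\infty)$ and $t\in[0,T]$,
\begin{equation}\label{eq:weight}
P_t\varrho^k\le c_k\varrho^k,
\qquad\text{where } c_k=\E\bigl[(1+\sqrt T|Z_1|)^k\bigr]
\text{ does not depend on } d.
\end{equation}

\begin{lemma}\label{lem:gronwall}
Assume Setting~\ref{set}, let $\tau\in[0,T]$ and $A\in[0,\infty)$, and let
$v\in C([0,\tau]\times\R^d,[0,\infty))$ grow at most polynomially and satisfy
$v(t)\le A\varrho^p+L\int_0^tP_{t-s}v(s)\dd s$ for all $t\in[0,\tau]$. Then
$v\le Ae^{Lc_pT}\varrho^p$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gronwall}]
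Choose $B,k\ge1$ with $v\le B\varrho^k$. By \eqref{eq:weight} and induction on
$n$,
\[
v(t)\le A\varrho^p\sum_{i=0}^{n-1}\frac{(Lc_pt)^i}{i!}
+B\varrho^k\frac{(Lc_kt)^n}{n!}.
\]
Now let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:reg}
Assume Setting~\ref{set}. Then, for $0\le t\le t+h\le T$,
\begin{equation}
|u(t)|+|f(u(t))|\le C\varrho^p
\qquad\text{and}\qquad
|u(t+h)-u(t)|\le C\sqrt{dh}\,\varrho^p.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Since $|f(u)|\le\kappa+L|u|$, Lemma~\ref{lem:gronwall} applies to $v=|u|$ with
$A=\kappa(c_p+T)$. This gives the first bound. For the second,
\eqref{eq:mild} shows that
\begin{multline*}
u(t+h)-u(t)=(P_{t+h}g-P_tg)+\int_0^hP_{t+h-s}f(u(s))\dd s\\
+\int_0^tP_{t-s}\bigl[f(u(s+h))-f(u(s))\bigr]\dd s.
\end{multline*}
By the Cauchy--Schwarz inequality and \eqref{eq:weight},
\[
|P_{t+h}g(x)-P_tg(x)|
\le\int_{\sqrt t}^{\sqrt{t+h}}\E\bigl[|\nabla g(x+\sigma Z)|\,|Z|\bigr]\dd\sigma
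\le C\sqrt{dh}\,\varrho(x)^p.
\]
The integral over $[0,h]$ is at most $Ch\varrho^p$ in absolute value. Hence
Lemma~\ref{lem:gronwall} applies to $v(t)=|u(t+h)-u(t)|$ with $\tau=T-h$ and
$A=C\sqrt{dh}$.
\end{proof}

\section{A calculus for artificial neural networks (ANNs)}\label{sec:ann}

We keep track only of the length and the width of a network, so we work with
classes of functions. Lemma~\ref{lem:calc} collects the well-known closure
properties that we need (cf., e.g., \cite[Section~2]{GHJZ}).

\begin{definition}[Network classes]
For $\ell,w\in(0,\infty)$ we denote by $\cN(\ell,w)$ the set of real-valued
realizations of ANNs that have length at most $\ell$ and whose hidden layers
all have dimension at most $w$.
\end{definition}

The length and the layer dimensions of an ANN $\Phi$ are at most $\cP(\Phi)$.
If $\Phi$ has one output, it follows that
\begin{equation}\label{eq:PtoN}
\cR(\Phi)\in\cN(\cP(\Phi),\cP(\Phi)).
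\end{equation}

\begin{lemma}\label{lem:calc}
Assume that $\mathrm{id}_\R$ is realized by an ANN with layer dimensions
$(1,\fd,1)$. Let $\ell,\ell'\ge1$ and $w\ge\fd$, and let
$\phi_1,\dots,\phi_k\colon\R^n\to\R$ belong to $\cN(\ell,w)$. Then
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\phi_1\circ A\in\cN(\ell,w)$ for every affine map $A$ into $\R^n$,
\item every linear combination of $\phi_1,\dots,\phi_k$ belongs to
$\cN(\ell,kw)$,
\item $\psi(\phi_1,\dots,\phi_k)\in\cN(\ell+\ell',kw)$ for every
$\psi\colon\R^k\to\R$ in $\cN(\ell',kw)$, and
\item if $\ell\ge2$ and $w\ge n$, then $\phi_1=\cR(\Phi)$ for some
$\Phi\in\bN_n$ with $\cP(\Phi)\le2\ell w^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Two ANNs are composed by merging the last affine map of the inner one with the
first affine map of the outer one. The hidden layers of the result are exactly
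those of the two factors. This proves (i). By composing repeatedly with the
identity network, we may assume that the ANN of each $\phi_i$ has length
exactly $\lfloor\ell\rfloor$. This proves (iv), since each affine map then has
at most $w(w+1)$ parameters. Finally, stack the first affine maps of the $k$
networks and arrange the later ones block-diagonally. This realizes
$(\phi_1,\dots,\phi_k)$ with length $\lfloor\ell\rfloor$ and hidden dimensions
at most $kw$. Composition with a linear form gives (ii), and composition with
$\psi$ gives (iii).
\end{proof}

\section{ANN approximations at fixed times by repeated averaging}
\label{sec:core}

This section contains the main step of the proof. Lemma~\ref{lem:ops}
estimates the two operations in \eqref{eq:intro-rec}.
Proposition~\ref{prop:core} uses them to construct a random approximation of
$u$ that is a small network at each fixed time.

\subsection{Sampling and averaging of random fields}

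Assume Setting~\ref{set}. Fix an independent family consisting of infinitely
many uniform random variables on $[0,1]$ and infinitely many standard normal
vectors in $\R^d$. A \emph{random field} is an expression
$X(t,x)=\varphi(t,x,\xi)$, $(t,x)\in[0,T]\times\R^d$, where $\xi$ is a finite
list of these variables and $\varphi$ is a real-valued Borel function. Its
\emph{slices} are the functions $\varphi(t,\cdot,z)$, where $t\in[0,T]$ and
$z$ is any possible value of $\xi$. Replacing $\xi$ by fresh variables of the
same types gives an independent copy of $X$, which has the same slices.

Given $M\in\N$, we define the random fields
\begin{equation}
(\cS X)(t,x)=t\,X\bigl(tR,\,x+\sqrt{t(1-R)}\,Z\bigr)
\qquad\text{and}\qquad
\cA X=\frac1M\sum_{i=1}^MX^{(i)}.
\end{equation}
Here $R$ is a fresh uniform variable, $Z$ is a fresh normal vector, and
$X^{(1)},\dots,X^{(M)}$ are independent copies of $X$. Given $m\in[2,\infty)$
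and $\lambda\in(0,\infty)$, we put
\begin{equation}
\nn{X}=\sup_{t\in[0,T],\,x\in\R^d}
e^{-\lambda t}\varrho(x)^{-p^2}\|X(t,x)\|_m .
\end{equation}
If $\nn X<\infty$, then $\nn{\E X}\le\nn X$, and Fubini's theorem gives
\begin{equation}\label{eq:means}
\E[\cA X]=\E X
\qquad\text{and}\qquad
\E[(\cS X)(t)]=\int_0^tP_{t-s}\E[X(s)]\dd s.
\end{equation}

We recall the Marcinkiewicz--Zygmund inequality (see
\cite[Section~10.3]{CT}). There is a constant $B_m$, depending only on $m$,
such that independent centered random variables $Y_1,\dots,Y_M\in L^m$ satisfy
$\|\sum_iY_i\|_m\le B_m\|(\sum_iY_i^2)^{1/2}\|_m$. With the triangle
inequality in $L^{m/2}$ this yields
\begin{equation}\label{eq:MZ}
\textstyle\|\sum_{i=1}^MY_i\|_m\le B_m\sqrt M\,\max_i\|Y_i\|_m .
\end{equation}

\begin{lemma}\label{lem:ops}
Assume Setting~\ref{set}, let $m\in[2,\infty)$ and $M\in\N$, and put
$\theta=2B_mM^{-1/2}$ and $\lambda=T^{m-1}c_{p^2m}\theta^{-m}$. Then every
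random field $X$ with $\nn X<\infty$ satisfies
\begin{equation}
\nn{\cS X}\le\theta\nn X
\qquad\text{and}\qquad
\nn{\cA X}\le\nn{\E X}+\theta\nn X .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
By independence, \eqref{eq:weight}, and
$\int_0^te^{m\lambda s}\dd s\le e^{m\lambda t}/\lambda$,
\[
\E|(\cS X)(t)|^m=t^{m-1}\int_0^tP_{t-s}\bigl(\E|X(s)|^m\bigr)\dd s
\le\frac{T^{m-1}c_{p^2m}}{\lambda}\bigl(e^{\lambda t}\varrho^{p^2}\nn X\bigr)^m.
\]
This is the first inequality. Applying \eqref{eq:MZ} to
$Y_i=X^{(i)}(t,x)-\E X(t,x)$, for which $\|Y_i\|_m\le2\|X(t,x)\|_m$, gives
$\nn{\cA X-\E X}\le\theta\nn X$. This implies the second.
\end{proof}

\subsection{Error and size estimates for the iteration}

\begin{proposition}\label{prop:core}
Assume Setting~\ref{set}, and assume that $\mathrm{id}_\R$ is realized by an
ANN with layer dimensions $(1,\fd,1)$. Let $m\in[2,\infty)$, $\zeta\in(0,1]$,
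$\ell\ge1$, and $w\ge\fd$. Let $F\colon\R\to\R$ and $G\colon\R^d\to\R$ belong
to $\cN(\ell,w)$, let $F$ be $L$-Lipschitz, and suppose that
\begin{equation}\label{eq:data}
|F(v)-f(v)|\le\zeta\kappa(1+|v|)^p\quad(v\in\R)
\qquad\text{and}\qquad
|G-g|\le\zeta\kappa\varrho^p.
\end{equation}
Then there is a random field $U$ such that, with $C$ depending only on
$T,L,\kappa,p,m$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|U(t,x)-u(t,x)\|_m\le C\zeta\varrho(x)^{p^2}$ for all $t\in[0,T]$ and
$x\in\R^d$, and
\item every slice of $U$ belongs to $\cN(C\zeta^{-1}\ell,\,C\zeta^{-3}w)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Take $\theta$ and $\lambda$ as in Lemma~\ref{lem:ops}. Since $\theta$ decays
like $M^{-1/2}$, we can fix $M$, depending only on $L$ and $m$, such that
\begin{equation}\label{eq:M}
(3L+1)\theta\le(3M)^{-1/3}.
\end{equation}
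In particular, $\theta\le1$. Define $U_0(t,x)=G(x+\sqrt tZ)$, $V_0=0$, and
\begin{equation}\label{eq:rec}
V_{n+1}=F(U_n),\qquad U_{n+1}=\cA\bigl(U_n+\cS(V_{n+1}-V_n)\bigr).
\end{equation}

\emph{Error.} Put $\fa_n=\nn{U_n-u}$ and $\fb_n=\nn{V_n-f(u)}$. By
$|G|\le2\kappa\varrho^p$, \eqref{eq:weight}, and Lemma~\ref{lem:reg}, we have
$\fa_0+\fb_0\le C$. All fields in \eqref{eq:rec} therefore have finite norm,
by induction and Lemma~\ref{lem:ops}. By \eqref{eq:data} and
Lemma~\ref{lem:reg}, $|F(u)-f(u)|\le C\zeta\varrho^{p^2}$. As $F$ is
$L$-Lipschitz, this gives
\begin{equation}\label{eq:b}
\fb_{n+1}\le L\fa_n+C\zeta.
\end{equation}
By \eqref{eq:means}, the expectations in \eqref{eq:rec} telescope:
\[
\E[U_{n+1}(t)]=P_tG+\int_0^tP_{t-s}\E[V_{n+1}(s)]\dd s.
\]
Subtracting \eqref{eq:mild}, we find
\[
\E[U_{n+1}(t)]-u(t)=P_t(G-g)+\E\bigl[\cS(V_{n+1}-f(u))(t)\bigr],
\]
so that $\nn{\E U_{n+1}-u}\le C\zeta+\theta\fb_{n+1}$. Now
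$U_{n+1}-u=\cA X$ with $X=U_n-u+\cS(V_{n+1}-V_n)$, and $\E X=\E U_{n+1}-u$.
Lemma~\ref{lem:ops} therefore yields
\begin{equation}\label{eq:a}
\fa_{n+1}\le C\zeta+\theta\fb_{n+1}
+\theta\bigl(\fa_n+\theta\fb_{n+1}+\theta\fb_n\bigr).
\end{equation}
Put $\fe_n=\fa_n+\theta\fb_n$. From \eqref{eq:a} and \eqref{eq:b} we obtain
the contraction
\begin{equation}
\fe_{n+1}\le\theta\fe_n+3\theta\fb_{n+1}+C\zeta\le(3L+1)\theta\,\fe_n+C\zeta,
\end{equation}
with $C$ independent of $n$. By \eqref{eq:M}, it follows that
$\fa_n\le\fe_n\le C((3M)^{-n/3}+\zeta)$.

\emph{Size.} We claim that all slices of $U_n$ and $V_n$ belong to
$\cN((n+1)\ell,(3M)^nw)$. For $n=0$ this follows from
Lemma~\ref{lem:calc}(i). If it holds for $n$, then the slices of $V_{n+1}$
belong to $\cN((n+2)\ell,(3M)^nw)$ by Lemma~\ref{lem:calc}(iii). Each slice of
$U_{n+1}$ is a linear combination of $3M$ translates of slices of $U_n$,
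$V_n$, and $V_{n+1}$. So Lemma~\ref{lem:calc}(i) and (ii) give the claim for
$n+1$.

Finally, let $n\ge0$ be the least integer with $(3M)^n\ge\zeta^{-3}$, and put
$U=U_n$. Then $\fa_n\le C\zeta$, which is (i) because $e^{\lambda T}\le C$.
Moreover, $(3M)^n\le3M\zeta^{-3}$ and $n+1\le2+3\ln(1/\zeta)\le3\zeta^{-1}$,
which gives (ii).
\end{proof}

\section{ANN approximations for space-time solutions of semilinear heat PDEs}
\label{sec:main}

In Subsection~\ref{sub:general} we interpolate the slices from
Proposition~\ref{prop:core} in time and so prove the main theorem. In
Subsection~\ref{sub:specific} we check its hypotheses for the standard
activation functions and deduce Theorem~\ref{thm:intro}.

\subsection{Approximations with general activation functions}
\label{sub:general}

We use the following special case of the nonlinear Feynman--Kac theorem of
Beck et al.~\cite[Theorem~1.1]{BHJ}, with zero drift and the identity as
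diffusion matrix.

\begin{proposition}[\cite{BHJ}]\label{prop:FK}
Let $d\in\N$ and $T\in(0,\infty)$, let $f\colon\R\to\R$ be Lipschitz, and let
$g_d\in C(\R^d,\R)$ grow at most polynomially. Then the problem
\begin{equation}\label{eq:pde}
\partial_tu_d+\tfrac12\Delta_xu_d+f(u_d)=0\ \text{ on }(0,T)\times\R^d,
\qquad u_d(T,\cdot)=g_d,
\end{equation}
has exactly one viscosity solution $u_d\in C([0,T]\times\R^d,\R)$ of at most
polynomial growth, and $u(t)=u_d(T-t,\cdot)$ satisfies \eqref{eq:mild} with
$g=g_d$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $T,L,\kappa,\alpha,\beta\in(0,\infty)$, $p,r\in[1,\infty)$,
$\fq\in[2,\infty)$, $q\in(2,\infty)$, $\fd\in\N$, and $a\in C(\R,\R)$. Let
$f\colon\R\to\R$ be $L$-Lipschitz. For each $d\in\N$ let
$g_d\in C^1(\R^d,\R)$ and let $\nu_d$ be a Borel measure on $\R^{d+1}$. Assume
the following for all $d,K\in\N$, $k\in\{0,\dots,K\}$, and $\eps\in(0,1]$.
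\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=*]
\item\label{A:id} An ANN with layer dimensions $(1,\fd,1)$ realizes
$\mathrm{id}_\R$.
\item\label{A:prod} Some $\Gamma\in\cN(\kappa\eps^{-r},\kappa\eps^{-r})$
satisfies $|\Gamma(v,z)-vz|\le\eps\max\{1,|v|^q,|z|^q\}$ on $\R^2$.
\item\label{A:hat} Some $H\in\cN(\kappa K^r\eps^{-r},\kappa K^r\eps^{-r})$
satisfies $|H(t)-h_{K,k}(t)|\le\eps\max\{1,|t|^q\}$ on $\R$, where
$h_{K,k}(t)=\max\{0,1-|Kt/T-k|\}$.
\item\label{A:f} We have $|f(0)|\le\kappa$, and some $L$-Lipschitz
$F\in\cN(\kappa\eps^{-\alpha},\kappa\eps^{-\beta})$ satisfies
$|F(v)-f(v)|\le\eps\kappa(1+|v|)^p$ on $\R$.
\item\label{A:g} We have $|g_d(x)|+|\nabla g_d(x)|\le\kappa d^p(1+|x|)^p$ on
$\R^d$, and some $G\in\cN(\kappa d^p\eps^{-\alpha},\kappa d^p\eps^{-\beta})$
satisfies $|G(x)-g_d(x)|\le\eps\kappa d^p(1+|x|)^p$ on $\R^d$.
\item\label{A:nu} We have
$\int_{\R^{d+1}}(1+|y|^{p^2q\fq})\,\nu_d(\mathrm dy)\le\kappa d^{rp^2q\fq}$.
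\end{enumerate}
Put $\eta=\alpha+2\beta+15r+4$. Then
\begin{enumerate}[label=(\roman*)]
\item for each $d\in\N$ the problem \eqref{eq:pde} has exactly one viscosity
solution $u_d\in C([0,T]\times\R^d,\R)$ of at most polynomial growth, and
\item there is $c\in\R$ such that for each $d\in\N$ and $\eps\in(0,1]$ some
$\bU\in\bN_{d+1}$ satisfies
\begin{equation}\label{eq:main}
\Bigl[\int_{[0,T]\times\R^d}|u_d-\cR(\bU)|^{\fq}\dd\nu_d\Bigr]^{1/\fq}\le\eps
\qquad\text{and}\qquad
\cP(\bU)\le c\,d^{(r+2)p^2q\eta+3p}\eps^{-\eta}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item (i) is Proposition~\ref{prop:FK}, which also shows that
$u(t)=u_d(T-t,\cdot)$ and $g=g_d$ fit Setting~\ref{set}. For (ii) we may
assume that $\kappa\ge\fd$. Fix $d\in\N$ and $\zeta\in(0,1]$, and put
\[
m=q\fq,\qquad K=\lceil\zeta^{-2}\rceil,\qquad t_k=kT/K,\qquad h_k=h_{K,k}.
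\]
Take $F$ and $G$ from \ref{A:f} and \ref{A:g} with accuracy $\zeta$. Let $U$
be the random field of Proposition~\ref{prop:core}, and put
$X_k=U(T-t_k,\cdot)$. Take $\Gamma$ and $H_0,\dots,H_K$ from \ref{A:prod} and
\ref{A:hat} with accuracy $\zeta^3$, and define
\begin{equation}
\Psi(t,x)=\sum_{k=0}^K\Gamma\bigl(H_k(t),X_k(x)\bigr).
\end{equation}

\emph{Error.} Fix $(t,x)\in[0,T]\times\R^d$ and omit $x$ from the notation. We
have $|H_k(t)-h_k(t)|\le C\zeta^3$ and $|H_k(t)|\le C$, and hence
\[
|\Gamma(H_k(t),X_k)-h_k(t)X_k|\le C\zeta^3(1+|X_k|^q).
\]
The numbers $h_k(t)$ are nonnegative, they sum to $1$, and $h_k(t)=0$ unless
$|t-t_k|\le T\zeta^2$. Proposition~\ref{prop:core}(i) and Lemma~\ref{lem:reg}
give $\|X_k\|_m\le C\varrho^{p^2}$ and then
\begin{align*}
\|\Psi(t)-u_d(t)\|_{\fq}
&\le\sum_{k=0}^Kh_k(t)\bigl(\|X_k-u_d(t_k)\|_m+|u_d(t_k)-u_d(t)|\bigr)
+C\zeta^3\sum_{k=0}^K\bigl(1+\|X_k\|_m^q\bigr)\\
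&\le C\zeta\varrho^{p^2}+C\zeta\sqrt d\,\varrho^p+C\zeta^3(K+1)\varrho^{p^2q}
\le C\zeta\varrho^{p^2q}.
\end{align*}
The last step uses $1\le\sqrt d\le\varrho$, $p+1\le p^2q$, and
$K+1\le3\zeta^{-2}$. By Tonelli's theorem, the bound
$\varrho(x)\le d^2(1+|x|)$, and \ref{A:nu}, there is $C_0\ge1$, independent of
$d$ and $\zeta$, with
\[
\E\int_{[0,T]\times\R^d}|\Psi-u_d|^{\fq}\dd\nu_d
\le\bigl(C_0\,\zeta\,d^{(r+2)p^2q}\bigr)^{\fq}.
\]
Choose $\zeta=\eps/(C_0d^{(r+2)p^2q})$. Then the integral is at most
$\eps^{\fq}$ for at least one sample of $\Psi$, which we now fix.

\emph{Size.} By Proposition~\ref{prop:core}(ii), each $X_k$ belongs to
$\cN(Cd^p\zeta^{-\alpha-1},Cd^p\zeta^{-\beta-3})$. The functions $\Gamma$ and
$H_k$ belong to $\cN(C\zeta^{-5r},C\zeta^{-5r})$. All of them thus belong to
$\cN(\ell,w)$ with
\[
\ell=Cd^p\zeta^{-\alpha-5r}\qquad\text{and}\qquad
w=Cd^p\zeta^{-\beta-5r}\ge\max\{d,\fd\}.
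\]
Lemma~\ref{lem:calc} shows that $\Psi\in\cN(2\ell,2(K+1)w)$ and that
$\Psi=\cR(\bU)$ for some $\bU\in\bN_{d+1}$ with
$\cP(\bU)\le16\ell(K+1)^2w^2\le Cd^{3p}\zeta^{-\eta}$. Inserting the value of
$\zeta$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains \cite[Theorem~5.3]{AJKP}. In the notation used
there, take $f=f_0$, $g_d=f_d$, $\alpha=\max\{\alpha_0,\alpha_1\}$, and
$\beta=\max\{\beta_0,\beta_1\}$. Conditions \ref{A:id} and \ref{A:nu} and the
existence of $F$ and $G$ are assumed there. Conditions \ref{A:prod} and
\ref{A:hat} follow from the assumed parameter bounds and \eqref{eq:PtoN}. The
bounds on $|f(0)|$ and $|g_d|+|\nabla g_d|$ follow from the approximation
hypothesis on the data with $\eps=1$ and the triangle inequality. The
conclusion in \cite{AJKP} is, for $\delta>0$, the bound
\[
\cP(\bU)\le c\,d^{(2(r+1)p^2+(p+1)^2)(6r+\eta')q+3p}\,\eps^{-\eta'},
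\qquad\eta'=\alpha+2\beta+24r+8+2\delta.
\]
Both exponents in \eqref{eq:main} are smaller, since $\eta<\eta'$ and
$r+2\le2(r+1)$.
\end{remark}

\subsection{Approximations with ReLU, leaky ReLU, and softplus activation}
\label{sub:specific}

Conditions \ref{A:id}--\ref{A:f} concern functions of one or two variables.
For standard activation functions they all follow from the next lemma, a
version of the usual piecewise linear approximation (cf.\
\cite[Section~4.2]{AJKKP}).

\begin{lemma}\label{lem:1d}
Let $a$ be a standard activation function, let $s\in(1,\infty)$,
$\sigma\in(0,1]$, and $\Lambda\in(0,\infty)$, and let $\phi\colon\R\to\R$ be
$\Lambda$-Lipschitz. Then
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item condition \ref{A:id} holds with $\fd=2$, and
\item some $\Lambda$-Lipschitz $\psi\in\cN(2,10\sigma^{-s/(s-1)})$ satisfies
$|\psi(x)-\phi(x)|\le3\Lambda\sigma\max\{1,|x|^s\}$ on $\R$.
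\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
The difference $a(x)-a(-x)$ equals $x$ for softplus and $(1+\gamma)x$
otherwise. This proves (i).

For (ii), let $N=\lceil\sigma^{-s/(s-1)}\rceil$. Let $\chi$ interpolate $\phi$
linearly between the points $j\sigma$, $j=-N,\dots,N$, and extend it
continuously by constants. Then $\chi$ is $\Lambda$-Lipschitz. The error
$|\chi(x)-\phi(x)|$ is at most $\Lambda\sigma$ if $|x|\le N\sigma$, and at
most $\Lambda|x|\le\Lambda\sigma|x|^s$ otherwise. Moreover, $\chi$ is a
constant plus a linear combination of the $2N+1\le5\sigma^{-s/(s-1)}$
functions $(x-j\sigma)_+$, where $x_+=\max\{x,0\}$.

If $a(x)=\max\{x,\gamma x\}$, put $b=\max\{1,\gamma\}$ and
$b'=\min\{1,\gamma\}$. Then $b\,a(x)+b'a(-x)=(b^2-b'^2)x_+$ and $b^2\ne b'^2$.
So two neurons realize $x_+$, and we take $\psi=\chi$.

If $a$ is softplus, then $a''$ is a symmetric probability density. Let $\xi$
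have this density. Integration by parts gives
$\E(x-\sigma\xi)_+=\sigma a(x/\sigma)$, and in particular
$\E|\xi|=2a(0)\le2$. Hence $\psi(x)=\E\chi(x-\sigma\xi)$ is realized with one
hidden layer of $2N+1$ neurons. It is $\Lambda$-Lipschitz, and
$|\psi-\chi|\le2\Lambda\sigma$.
\end{proof}

\begin{corollary}\label{cor:standard}
Let $T,\kappa,\alpha,\beta,\fc\in(0,\infty)$, $p\in(1,\infty)$,
$r\in[1,\infty)$, $\fq\in[2,\infty)$, and $q\in(2,\infty)$. Let $a$ be a
standard activation function, let $f\colon\R\to\R$ be Lipschitz, and let $g_d$
and $\nu_d$, $d\in\N$, satisfy \ref{A:g} and \ref{A:nu}. Let
$u_d\in C^{1,2}([0,T]\times\R^d,\R)$, $d\in\N$, grow at most polynomially, and
suppose that they all solve the first, or all solve the second, of the
problems
\begin{alignat}{2}
\partial_tu_d&=\fc\Delta_xu_d+f(u_d),&\qquad u_d(0,\cdot)&=g_d,
\label{eq:ivp}\\
-\partial_tu_d&=\fc\Delta_xu_d+f(u_d),&\qquad u_d(T,\cdot)&=g_d.
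\label{eq:tvp}
\end{alignat}
Then there is $c\in\R$ such that for each $d\in\N$ and $\eps\in(0,1]$ some
$\bU\in\bN_{d+1}$ with $\cP(\bU)\le cd^c\eps^{-c}$ satisfies the error bound
in \eqref{eq:main}.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
Use $2\fc(T-t)$ as the new time variable in \eqref{eq:ivp}, and $2\fc t$ in
\eqref{eq:tvp}. This turns $u_d$ into a classical solution, and hence a
viscosity solution, of \eqref{eq:pde} with horizon $2\fc T$ and nonlinearity
$f/(2\fc)$. The image of $\nu_d$ satisfies \ref{A:nu} with a larger $\kappa$,
and an affine change of the time input leaves the layer dimensions of an ANN
unchanged. We may therefore assume that $u_d$ solves \eqref{eq:pde}.

Let $L>0$ be a Lipschitz constant of $f$. The hypotheses of
Theorem~\ref{thm:main} are preserved when $\kappa,r,\alpha,\beta$ increase, so
it suffices to verify each of \ref{A:id}--\ref{A:f} for some values of these
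parameters. Lemma~\ref{lem:1d}(i) gives \ref{A:id}. For the others we apply
Lemma~\ref{lem:1d}(ii) three times.
\begin{itemize}[itemsep=0pt]
\item For \ref{A:f}, take $\phi=f$, $\Lambda=L$, $s=p$, and $\sigma=\eps$.
\item For \ref{A:hat}, take $\phi=h_{K,k}$, $\Lambda=K\max\{1,1/T\}$, $s=q$,
and $\sigma=\eps/(3\Lambda)$.
\item For \ref{A:prod}, put $B=(4/\eps)^{1/(q-2)}$ and take
$\phi(x)=\min\{x^2,B^2\}$, $\Lambda=2B$, $s=q$, and $\sigma=\eps/(24B)$. Since
$|\phi(x)-x^2|\le\frac\eps4|x|^q$, we get
$|\psi(x)-x^2|\le\frac\eps2\max\{1,|x|^q\}$. Hence
$\Gamma(v,z)=\psi(\frac{v+z}2)-\psi(\frac{v-z}2)$ has the required accuracy.
\end{itemize}
In each case the length is at most $2$, and the width is bounded by a constant
times a fixed power of $1/\eps$ (of $K/\eps$ for the hat functions).
Theorem~\ref{thm:main} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
We have $1+\sum_k|x_k|^\kappa\le2d(1+|x|)^\kappa$. By \eqref{eq:intro-hyp} and
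\eqref{eq:PtoN}, each $u_d$ therefore grows at most polynomially, and
$g_d=u_d(0,\cdot)$ satisfies \ref{A:g} with $p=\kappa+1$,
$\alpha=\beta=\kappa$, and the constant $2\kappa$ in place of $\kappa$. Put
$q=3$ and $\fq=\max\{2,\fp\}$. Let $\nu_d$ be $T^{\fq/\fp-1}$ times Lebesgue
measure on $D=[0,T]\times[0,1]^d$. Since $|y|\le(T+1)d$ on $D$, condition
\ref{A:nu} holds with $r=1$ and a constant independent of $d$. H\"older's
inequality gives $\|\cdot\|_{L^{\fp}(D)}\le\|\cdot\|_{L^{\fq}(\nu_d)}$. The
theorem thus follows from Corollary~\ref{cor:standard} with $\fc=1$.
\end{proof}

The same argument, with general $\fc$ and normalized Lebesgue measure on a
cube $[b_1,b_2]^d$, gives \cite[Corollary~5.5]{AJKP}. The case \eqref{eq:tvp}
of Corollary~\ref{cor:standard}, with $\nu_d$ the product of Lebesgue measure
on $[0,T]$ and a measure on $\R^d$, gives \cite[Corollary~5.4]{AJKP}.

\end{document}
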